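\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator*{\avg}{avg}

\title{\bf Robust Model Selection with Exactly Uniform $p$-Values at a Nearly Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Rank-sum comparisons give confidence sets for the best of $M$ models without moment conditions. Their bootstrap guarantee, however, has a remainder whose constants depend on the unknown distribution. We construct a randomized rank-sum $p$-value that is valid at all levels, for every distribution, every $M$ and every validation size $n\ge4$. It is exactly uniform when the models are tied. Our main result determines what this costs. If $\log M\le\sqrt n$, then on every data set the new $p$-value lies between two bootstrap $p$-values obtained by shifting the statistic by $C\log(Mn)\log^3n/\sqrt n$, up to errors of order $n^{-2}$. No variance or covariance condition is needed. A shift of order $\log M/\sqrt n$ is necessary for every valid $p$-value, so the dependence on $M$ is optimal. The result holds for all bounded high dimensional two-sample U-statistics, and it rests on a smoothness property of the Gaussian measure of dilated polyhedra.

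\medskip\noindent{\it Key words and phrases:} Finite-sample inference; Heavy-tailed data; Model selection; Multiplier bootstrap; U-statistics.

\section{Introduction}

A model confidence set reports every candidate that the validation data cannot rule out. Lei (2020) builds such a set by testing whether each candidate has the smallest risk; see Kissel and Lei (2022) and Kim and Ramdas (2025) for later developments. Risks are hard to estimate from heavy-tailed losses, and Cai (2023) replaced them by rank-sum comparisons. That method, called RSR, computes a multiplier bootstrap $p$-value $\wh p_m$ for each model $m$. With $n$ validation points, $M$ candidates, $p=M-1$ and $N=\max\{n,p\}$, Theorem 2.1 of Cai (2023) states that an optimal model satisfies
\begin{equation}\label{eq:cai}
\P(\wh p_m\le\alpha)\le\alpha+C_1n^{-1/6}\log^{5/6}N+Cn^{-K_1}(\log p)^7+N^{-1},
\end{equation}
where $K_1\le1/8$. The constants must depend on the distribution (Remark \ref{rem:fail}). The difficulty arises when competing models have nearly the same losses, which is common in model selection.

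The Gaussian approximation theory behind \eqref{eq:cai} goes back to Chernozhukov et al.\ (2013), with extensions to U-statistics by Chen (2018) and Imai and Koike (2025). For sums with arbitrary correlations, the rate was improved, up to logarithms, to $n^{-1/4}$ by Chernozhukov et al.\ (2022), to $n^{-1/3}$ by Gao and Zhang (2026), and to $n^{-1/2}$ by Lopes and Masini (2026), who also treat the bootstrap. Chernozhukov et al.\ (2026) and He and Cheng (2026) obtain the order $n^{-1/2}\log^{3/2}p$ for bounded summands with variances bounded below. This order is sharp, so a better Gaussian approximation bound cannot remove the remainder.

For one bounded mean, finite-sample validity is compatible with first-order efficiency (Romano and Wolf, 2000). Recent constructions use betting (Waudby-Smith and Ramdas, 2024). Vor\'a\v cek and Orabona (2025) recalculate the target of the bets after each observation, and Martinez-Taboada and Ramdas (2026) choose bets that track the conditional rejection probability of a Gaussian test. The preprint LOOT (2026) obtains an efficient randomized interval from leave-one-out bets. We borrow the ideas of tracking and recalculation. The rank-sum problem adds exponentially many coordinates, a quadratic statistic, and variances that may vanish.

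In this paper we remove the remainder in \eqref{eq:cai} and find the cost of doing so. We define one $p$-value $\wt p_m$ with $\P(\wt p_m\le\alpha)\le\alpha$ for all $\alpha$ and all null distributions, with equality when the models are tied. We then show that it differs from $\wh p_m$ by a shift of the statistic of order at most $n^{-1/2}\log N\log^3n$. This comparison holds for each data set separately. It therefore applies under all null and alternative distributions, whatever their degeneracy. A lower bound of order $n^{-1/2}\log M$ shows that, when $M\ge n$, only the factor $\log^3n$ could be improved.

The analysis uses the logistic smoothing employed by Gao and Zhang (2026) and Chernozhukov et al.\ (2026). As in Lopes and Masini (2026) and He and Cheng (2026), higher derivatives are controlled through log-concavity of the first derivatives. The bounds in those papers are absolute and involve the marginal variances. We need a bound relative to the density of the smoothed maximum, valid at every point and for arbitrary variances. We derive it from the fact that the Gaussian measure of a dilated polyhedron is close to a polynomial of low degree on intervals of length of order $1/\log N$. This is a higher-order counterpart of the first-derivative bound of De et al.\ (2023, Proposition 69).

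\section{Methodology}

\subsection{Preliminary}

The candidates $\{\wh f_j:j\in\mathcal M\}$ are fitted on a training sample, on which we condition throughout. The validation points $(X_k,Y_k)$, $1\le k\le n$, are i.i.d.\ and independent of that sample. Fix $m\in\mathcal M$ and number its competitors $1,\dots,p$. Let $A_k$ and $B_{j,k}$ be the losses of $\wh f_m$ and of competitor $j$ at point $k$. Put
\[
\xi_j^{(k,l)}=\tfrac12\operatorname{sign}(B_{j,l}-A_k),\qquad \mu_{m,j}=\E\xi_j^{(1,2)}.
\]
For continuous losses $\mu_{m,j}=\P(A_1<B_{j,2})-1/2$; in general a tie counts one half. Model $m$ is optimal if
\[
H_{0,m}:\ \min_j\mu_{m,j}\ge0 .
\]
The confidence set consists of the models whose $p$-value for $H_{0,m}$ exceeds $\alpha$.

\subsection{The Gaussian multiplier bootstrap}

Let $e_1,\dots,e_n$ be independent standard normal multipliers, and define
\begin{gather*}
\wh\mu_j=\frac1{n^2}\sum_{k,l}\xi_j^{(k,l)},\qquad
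\wh\zeta_{kj}=\frac1n\sum_l\big(\xi_j^{(k,l)}+\xi_j^{(l,k)}\big)-2\wh\mu_j,\\
T=\sqrt n\min_j\wh\mu_j,\qquad T^*=\min_j\frac1{\sqrt n}\sum_ke_k\wh\zeta_{kj},\qquad \wh F(x)=\P^*(T^*<x),
\end{gather*}
where $\P^*$ is probability given the data. The RSR $p$-value is $\wh p_m=\wh F(T)$. The algorithm displayed in Cai (2023) contains only one of the two Hoeffding projections, while the proof of \eqref{eq:cai} uses their sum. We follow the proof and, as is done there, ignore Monte Carlo error.

\begin{remark}\label{rem:fail}\rm
No vanishing remainder for $\wh p_m$ holds uniformly over distributions. Let $A_k$ be uniform on $[0,1)$ and let $B_{j,k}=A_k-n^{-4}$ modulo one. Then all $\mu_{m,j}=0$. With probability tending to one, no $A_k$ is within $n^{-4}$ of zero or of another $A_l$. On that event $T=-1/(2\sqrt n)$ and $T^*=0$, so $\wh p_m=0$.
\end{remark}

\subsection{The exact calibration algorithm}\label{sec:alg}

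Let $h_{kl}=-(\xi^{(k,l)}+\xi^{(l,k)})\in[-1,1]^p$. For $I\subset\{1,\dots,n\}$, write $\avg_{k}$ for the average over $k\in I$ and $\avg_{kl}$ for the average over pairs of distinct elements of $I$. Put $I^{kl}=I\setminus\{k,l\}$ and
\[
U_I=\avg_{kl}h_{kl},\quad S_I=\frac n2U_I,\quad
g_k^I=\frac1{|I|-1}\sum_{l\in I\setminus\{k\}}h_{kl}-U_I,\quad \Sigma_I=\avg_kg_k^I(g_k^I)^{\top}.
\]
Let $\eps=n^{-2}$ and $b=8\log n$, and let $H$ be the survival function of the uniform distribution on $[-n,n]$. For $G\sim N(0,\Xi)$ define
\begin{gather*}
\psi(x)=1-\Big(1+\sum_{j=1}^pe^{x_j/b}\Big)^{-1},\qquad u(y,\Xi)=\E\psi(y+G),\\
\Psi(c;y,\Xi)=(1-\eps)\,u(y-c\one,\Xi)+\eps H(c).
\end{gather*}
Thus $\Psi$ is a smoothed version of $\P\{\max_j(y_j+G_j)>c\}$. As a function of $c$, it is continuous and decreases strictly from one to zero. With $t_*=\lfloor n/4\rfloor$, set for $0\le t\le t_*$
\[
n_t=n-2(t_*-t),\qquad s_t=\frac1{\log n}\log\frac{n+n^{2t/t_*}}{n+1},\qquad V_t=n-\frac{n^2s_t^2}{n_t},
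\]
and for $t<t_*$ let $a_t=n(s_{t+1}-s_t)/2$. The pair $(s_t,V_t)$ runs from $(0,n)$ to $(1,0)$. For $|I|=n_t$ and $w\in(0,1)$, define the bet
\[
\lambda_I(w)=\nabla_y\Psi(c;s_tS_I,V_t\Sigma_I),\qquad\text{where $c$ solves }\Psi(c;s_tS_I,V_t\Sigma_I)=w .
\]
\begin{itemize}
\item[1.] For $|I|=n_0$, set $\phi_I(\alpha)=\alpha$.
\item[2.] For $t=0,\dots,t_*-1$ and $|I|=n_{t+1}$, set
\[
\phi_I(\alpha)=\avg_{kl}\Theta_{I,kl}\big(\phi_{I^{kl}}(\alpha)\big),\qquad
\Theta_{I,kl}(w)=w+a_th_{kl}^{\top}\lambda_{I^{kl}}(w).
\]
\item[3.] Draw $W$ uniformly on $(0,1)$, independently of the data. Output $\wt p_m=\phi^{-1}(W)$, where $\phi=\phi_{\{1,\dots,n\}}$.
\end{itemize}
Section \ref{sec:proof3} shows that each $\phi_I$ is an increasing bijection of $(0,1)$. The bet on a pair does not use that pair, which gives exact validity. Averaging over all pairs at every stage removes the noise that a fixed pairing would add. The output depends on the data only through the comparisons $\xi_j^{(k,l)}$, and it does not depend on the order of the observations.

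\subsection{A shifted bootstrap, with screening}

The recursion visits exponentially many subsets. We therefore also consider two conservative $p$-values that cost no more to compute than $\wh p_m$. Let
\[
\delta_n=\frac{C_0\log N\log^3n}{\sqrt n},\qquad \wh p_m^{\,+}=\wh F(T+\delta_n)+11n^{-2},
\]
where $C_0$ is the constant in Theorem \ref{thm:main}. Clearly inferior competitors can be discarded first, as in Chernozhukov et al.\ (2019) and Cai (2023). We use the unstudentized rule
\[
\wh J=\big\{j:\wh\mu_j\le8\sqrt{\log N/n}\big\}.
\]
Let $\wh p_m^{\,\rm sc}$ be $n^{-2}$ plus the value of $\wh p_m^{\,+}$ computed from the competitors in $\wh J$, with the same $\delta_n$. Set it to one if $\wh J$ is empty.

\subsection{Consistency analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all $n\ge4$ and $M\ge2$.
\begin{itemize}
\item[(a)] For every distribution and every $\alpha\in(0,1)$, there are weights $w_j>0$ such that
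\[
\P(\wt p_m\le\alpha)=\alpha-\sum_jw_j\mu_{m,j}.
\]
In particular, $\P(\wt p_m\le\alpha)\le\alpha$ under $H_{0,m}$, and $\wt p_m$ is uniform on $(0,1)$ if all $\mu_{m,j}=0$.
\item[(b)] If $\log M\le\sqrt n$, then for every data set and every $W\in(2n^{-2},1-2n^{-2})$,
\begin{equation}\label{eq:main}
\wh F(T-\delta_n)-7n^{-2}\le\wt p_m\le\wh F(T+\delta_n)+7n^{-2}.
\end{equation}
\end{itemize}
\end{theorem}

Part (a) is \eqref{eq:cai} with no remainder, and the definition of $\wt p_m$ does not involve $C_0$. Part (b) shows that little power is lost. On the scale of $\mu_{m,j}$ the shift has order $\log N\log^3n/n$, whereas a nondegenerate $\wh\mu_j$ has standard error of order $n^{-1/2}$. Also, for $W$ in the stated range, the recursion is needed only when $\alpha$ falls between the two sides of \eqref{eq:main}.

The next theorem gives the consequences for the bootstrap. Put $\wh\sigma^2=\min_jn^{-1}\sum_k\wh\zeta_{kj}^2$.

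\begin{theorem}\label{thm:boot}
Suppose that $n\ge4$, $\log M\le\sqrt n$ and $H_{0,m}$ holds.
\begin{itemize}
\item[(a)] $\P(\wh p_m^{\,+}\le\alpha)\le\alpha$ for $0<\alpha<1$, and $\P(\wh p_m^{\,\rm sc}\le\alpha)\le\alpha$ for $0<\alpha<1/2$.
\item[(b)] For an absolute constant $C$ and all $\alpha,\sigma\in(0,1)$,
\[
\P(\wh p_m\le\alpha)-\alpha\le\frac{C\log^{3/2}N\log^3n}{\sigma\sqrt n}+\P(\wh\sigma<\sigma).
\]
If all $\mu_{m,j}=0$, this also bounds the absolute value of the left side.
\end{itemize}
\end{theorem}

Part (b) improves the rate in \eqref{eq:cai} for the unmodified method. For $p\ge n$ it is within a factor $\log^3n$ of the sharp rate for ordinary sums quoted in the introduction. Finally, we show that the shift cannot be much smaller.

\begin{theorem}\label{thm:lower}
Let $M=M_n\to\infty$ with $\log M\le\sqrt n$. There are distributions of the losses with all $\mu_{m,j}=0$ under which
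\[
\wh F\Big(T+\frac{\log M}{25\sqrt n}\Big)\to0\quad\text{in probability.}
\]
Hence any $p$-value that satisfies the upper bound in \eqref{eq:main} with $\log M/(25\sqrt n)$ in place of $\delta_n$ has type-I error tending to one at every fixed level.
\end{theorem}

\section{Exact Calibration for High Dimensional Two Sample U-Statistics}

Let $Z_1,\dots,Z_n$ be i.i.d., let $h$ be a symmetric measurable kernel with values in $[-1,1]^p$, and put $h_{kl}=h(Z_k,Z_l)$. After symmetrizing and rescaling, this covers the bounded two-sample statistics of Cai (2023, Section 3): take $Z_k$ to be the $k$th pair of observations, with arbitrary dependence inside the pair.

The algorithm of Section \ref{sec:alg} uses only the array $(h_{kl})$. Call its output $\wt p$. For $I=\{1,\dots,n\}$, let $S^\vee$ be the largest coordinate of $S_I$, and let
\[
\wh q(x)=\P^*\Big(\max_j\sum_{k=1}^ne_kg^I_{kj}>x\Big).
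\]

\begin{theorem}\label{thm:U}
Let $n\ge4$, $p\ge1$ and $N=\max\{n,p\}$.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1)$, $\P(\wt p\le\alpha)=\alpha+w^{\top}\E h_{12}$ for some vector $w$ with positive entries.
\item[(b)] Suppose that $\log p\le\sqrt n$, and let $\Delta=C\log N\log^3n$ for a sufficiently large absolute constant $C$. For every symmetric array in $[-1,1]^p$ and every $W\in(2n^{-2},1-2n^{-2})$,
\[
\wh q(S^\vee+\Delta)-6n^{-2}\le\wt p\le\wh q(S^\vee-\Delta)+6n^{-2}.
\]
\end{itemize}
\end{theorem}

Any of the coordinates may be degenerate. Applying the theorem to the kernels $(h-\vartheta)/2$, $\vartheta\in[-1,1]^p$, and inverting the tests gives a confidence region for $\E h_{12}$ whose coverage equals $1-\alpha$ under every distribution.

The proof of (b) compares $\phi_I(\alpha)$ with a Gaussian rejection probability whose critical value may drift. Each step of the algorithm is monotone, so it is enough to bound the drift caused by one step. This is the usual comparison argument for monotone numerical schemes (Barles and Souganidis, 1991). The main work is to show that step $t$ causes a drift of at most $C\log N\log^2n/(t_*-t)$ for every array.

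\section{Discussion}

Rank-sum model selection can be calibrated exactly with no assumption on the losses, and the cost is a shift of order $\log M/\sqrt n$ up to powers of $\log n$. These results are theoretical. The constant $C_0$ produced by the proof is very large, and we do not know a polynomial-time algorithm for $\wt p_m$.

Two further questions remain. The first is whether the factor $\log^3n$ can be removed, perhaps with the entropy correction of He and Cheng (2026). The second concerns $V$-fold validation. Like \eqref{eq:cai}, our theorems are for sample splitting, because the bet on a pair must not depend on that pair through the fitted models.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}\small
\item Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. {\it Asymptotic Anal.} 4, 271--283.
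\item Cai, Z. (2023). Robust model selection with application in single-cell multiomics data. arXiv:2305.05714.
\item Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. {\it Ann. Statist.} 46, 642--678.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\it Ann. Statist.} 41, 2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. {\it Rev. Econ. Stud.} 86, 1867--1900.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. {\it Ann. Statist.} 50, 2562--2586.
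\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, December revision.
\item De, A., Nadimpalli, S. and Servedio, R. A. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
\item Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.
\item He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.
\item Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.
\item Kim, I. and Ramdas, A. (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.
\item Kissel, N. and Lei, J. (2022). Black-box model confidence sets using cross-validation with high-dimensional Gaussian comparison. arXiv:2211.04958.
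\item Lei, J. (2020). Cross-validation with confidence. {\it J. Amer. Statist. Assoc.} 115, 1978--1997.
\item LOOT (2026). Leave-one-out testing by betting. Preprint, arXiv:2612.40567.
\item Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.
\item Rogers, C. A. (1958). The packing of equal spheres. {\it Proc. London Math. Soc.} (3) 8, 609--620.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. {\it Ann. Statist.} 28, 756--778.
\item Vor\'a\v cek, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.
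\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. {\it J. R. Stat. Soc. B} 86, 1--27.
\end{list}

\appendix
\section{Proofs}

Put $L=\log N$ and $\Lambda=L\log^2n$. The letter $C$ and the constants in $O(\cdot)$ are absolute. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the largest absolute entry of an array, $\partial_j$ for a coordinate derivative, and $\partial_z$ for the derivative along a vector $z$. The standard Gaussian measure and density are $\gamma$ and $\varphi$. We use three known results.
\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973).
\item Markov's polynomial inequality: if $P$ has degree at most $r$, then $\sup|P'|\le2r^2\ell^{-1}\sup|P|$ on any interval of length $\ell$.
\item Nazarov's inequality (Chernozhukov et al., 2017): if $G\in\R^p$ is centered Gaussian with all variances at least $\sigma^2>0$, then $\max_jG_j$ lies in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log p}+2)/\sigma$.
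\end{itemize}

\subsection{Technical Lemmas}

We first record some elementary facts. Write $s_t=s(t/t_*)$ and $z=n^{2x-1}$. Then
\[
s'(x)=\frac{2z}{1+z}\le2\log(1+z)\le2s(x)\log n+\frac2n .
\]
Thus $0<s'\le2$ and $s$ is convex, so $s_t\le t/t_*\le n_t/n$. Since $4\le n/t_*\le7$, it follows that
\begin{equation}\label{eq:sched}
0<a_t\le7,\qquad a_t\le7(s_{t+1}\log n+1/n),\qquad 4(t_*-t)\le V_t\le n .
\end{equation}

Let $D=\partial_{\one}u>0$ and $\bar D=D+n^{-3}$. All $\partial_j\psi$ are positive and $\partial_\one\psi=\psi(1-\psi)/b$. Hence
\begin{equation}\label{eq:lip}
|\partial_zu|\le\|z\|D,\qquad|\partial_zD|\le\|z\|D/b .
\end{equation}
For $|c|<n$, the slope $\dot\Psi=-\partial\Psi/\partial c=(1-\eps)D+n^{-3}/2$ lies in $[\bar D/2,\bar D]$, and $\log\dot\Psi$ is $b^{-1}$-Lipschitz in $c$. Since $2e^{-2/3}>1$, for $0\le\eta\le b/3$ and $|c|+2\eta<n$ we get
\begin{equation}\label{eq:invert}
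|w-\Psi(c)|\le\eta\dot\Psi(c)\quad\Longrightarrow\quad\Psi(c+2\eta)\le w\le\Psi(c-2\eta).
\end{equation}
Finally, let $\kappa=b\log(p/\eps)$. We have $\psi(x)\le\eps$ if $\max_jx_j\le-\kappa$, and $\psi(x)\ge1-\eps$ if $\max_jx_j>\kappa$. Therefore
\begin{equation}\label{eq:tail}
\P\{\max_j(y_j+G_j)>c+\kappa\}-2\eps\le\Psi(c;y,\Xi)\le\P\{\max_j(y_j+G_j)>c-\kappa\}+2\eps .
\end{equation}

The first lemma is the geometric input. Its proof dissects a polyhedron along the nearest points of its faces, a device due to Rogers (1958).

\begin{lemma}\label{lem:poly}
Let $K\subset\R^\nu$ be an intersection of at most $p$ closed half-spaces, and let $R\ge\log(2p)$. For each integer $r\ge1$ there is a polynomial $P$ of degree at most $r$ such that
\[
|\gamma(tK)-P(t)|\le e^{-R}+3\cdot2^{-r}\qquad\text{for }1-\frac1{300R}\le t\le1 .
\]
\end{lemma}

\begin{proof}
We may assume that $K$ has nonempty interior. For each nonempty face $F$, including $K$, let $v_F$ be its point nearest to the origin. Put $\wh v_F=v_F/|v_F|$, with $0/0=0$. By convexity, $x^\top\wh v_F\ge|v_F|$ for $x\in F$.

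Fix $\eta\ge0$. The sets $(1+\theta)F+(\eta-\theta)v_F$, $0\le\theta\le\eta$, are dilates of $F+\eta v_F$ about its point $(1+\eta)v_F$. They increase to $(1+\eta)F$. The facet corresponding to a facet $F'$ of $F$ moves outward at normal speed $\operatorname{dist}(v_F,\operatorname{aff}F')$. So for measurable $f\ge0$, with Lebesgue measure of the appropriate dimension on each face,
\[
\int_{(1+\eta)F}f=\int_Ff(x+\eta v_F)\,dx+\sum_{F'}\operatorname{dist}(v_F,\operatorname{aff}F')\int_0^\eta\!\int_{(1+\theta)F'}f\big(x+(\eta-\theta)v_F\big)\,dx\,d\theta .
\]
Iterate this formula, starting from $F=K$, and write the successive values of $\theta$ as $\eta\theta_1,\eta\theta_2,\dots$. This gives
\begin{equation}\label{eq:dissect}
\int_{(1+\eta)K}f=\int\eta^kf(x+\eta v)\,d\Omega ,
\end{equation}
where $\Omega$ is a positive measure that does not depend on $\eta$ or $f$. Its variables are a chain $K=F_0\supset\dots\supset F_k$ with $F_i$ of codimension $i$, a point $x\in F_k$, and numbers $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{k+1}=0$. The vector $v=\sum_{i=0}^k(\theta_i-\theta_{i+1})v_{F_i}$ is a convex combination of the $v_{F_i}$.

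Put $w=\max_{i\le k}x^\top\wh v_{F_i}$. Since $x$ lies in every $F_i$, we have $|v|\le w$ and $0\le x^\top v\le w^2$. Let $\rho_k^2=16(k+1)R$, and define
\[
\Phi(z)=\int_{\{w\le\rho_k\}}z^k\varphi(x)\exp\big(-zx^\top v-z^2|v|^2/2\big)\,d\Omega .
\]
Suppose that $w>\rho_k$ and $\eta\le1/2$. For the index $i$ that attains $w$, we have $(x+\eta v)^\top\wh v_{F_i}\ge w/2>\rho_i/2$. So $x+\eta v$ lies in the set
\[
E=\bigcup_F\{y:y^\top\wh v_F>\rho_{\operatorname{codim}F}/2\}.
\]
There are at most $p^i$ faces of codimension $i$, so $\gamma(E)\le\sum_{i\ge0}p^ie^{-2(i+1)R}\le e^{-R}$. Applying \eqref{eq:dissect} to $f=\varphi$ and to $f=\varphi1_E$ gives
\[
0\le\gamma((1+\eta)K)-\Phi(\eta)\le e^{-R},\qquad0\le\eta\le1/2 .
\]

Let $\eta_0=1/(48R)$. For complex $|z|\le\eta_0$, the exponent in the definition of $\Phi$ has modulus at most $\frac32\eta_0\rho_k^2=(k+1)/2$. For $|z|\le\eta_0/e$, the integrand is therefore bounded in modulus by $e^{-k}e^{k+1}=e$ times its value at $\eta_0$. So $\Phi$ is analytic in that disc, and $|\Phi|\le e\Phi(\eta_0)\le e$ there. By Cauchy's estimates on the circle of radius $1/(144R)$, its Taylor polynomial of degree $r$ is within $3\cdot2^{-r}$ of $\Phi$ on $[0,\eta_1]$, where $\eta_1=1/(288R)$. Apply this to $K/(1+\eta_1)$ in place of $K$.
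\end{proof}

In the rest of this subsection, $L\le\sqrt n$ and $n$ exceeds a sufficiently large absolute constant. We fix $I$ with $\nu=|I|\in[n/2,n]$ and drop $I$ from $U,S,g_k,\Sigma$. Note that $\sum_kg_k=0$, $\|g_k\|\le2$ and $\Sigma_{jj}\le1$.

An \emph{operator} is a finite sum $\cP=\sum_{q\ge0}\langle P_q,\nabla^q\rangle$ with constant symmetric arrays $P_q$. Operators commute, and the norm $\|\cP\|=\sum_q\|P_q\|$ is submultiplicative. Every operator applied to $u$ below has order at most $b/16$.

\begin{lemma}\label{lem:deriv}
Let $\cP$ have no term of order zero.
\begin{itemize}
\item[(i)] At every $(y,\Xi)$, we have $|\cP u|\le8\|\cP\|D$ and $|\partial_z\cP u|\le8\|\cP\|\sum_j|z_j|\partial_ju$. If $\cP$ also has no term of order one, then $|\cP u|\le128\|\cP\|D/b$.
\item[(ii)] At every $(y,V\Sigma)$ with $V>0$, there are numbers $\beta_k\ge0$, independent of $\cP$, such that $\avg_k\beta_k^2\le C\Lambda/V$ and, for all $k,l\in I$,
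\[
|\partial_{g_k}\cP u|\le8\beta_k\|\cP\|\bar D,\qquad|\partial_{g_k}\partial_{g_l}\cP u|\le8\beta_k\beta_l\|\cP\|\bar D .
\]
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1: expansion in log-concave functions.} Let $\pi_0=1-\psi$ and $\pi_j=e^{x_j/b}\pi_0$. For $J=(j_1,\dots,j_q)$ in $\mathcal J_q=\{1,\dots,p\}\times\{0,\dots,p\}^{q-1}$, put $w_J=\pi_0\pi_{j_1}\cdots\pi_{j_q}$. Each $w_J$ is log-concave with values in $(0,1)$. With the convention $z_0=0$,
\[
\partial_z\psi=\frac1b\sum_{j=1}^pz_jw_{(j)},\qquad
\partial_zw_J=\frac1b\sum_{j=0}^p\big\{z_{j_1}+\dots+z_{j_q}-(q+1)z_j\big\}w_{(J,j)} .
\]
The coefficients of the linear form in braces have absolute sum at most $2(q+1)$. Put $f_J(y)=\E w_J(y+G)$. By induction,
\begin{equation}\label{eq:expand}
\langle P_q,\nabla^q\rangle u=b^{-q}\sum_{J\in\mathcal J_q}c_Jf_J,\qquad|c_J|\le2^qq!\,\|P_q\|,\qquad\sum_{J\in\mathcal J_q}f_J=bD ,
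\end{equation}
with constant coefficients $c_J$. If the first derivative is taken along $z$, then $c_J$ contains the factor $z_{j_1}$; also $\sum_{J:j_1=j}f_J=b\,\partial_ju$. For $1\le q\le b/16$,
\begin{equation}\label{eq:const}
8^qq!\,b^{1-q}=8q\prod_{i=1}^{q-1}\frac{8i}b\le8 ,
\end{equation}
and this is at most $128/b$ when $q\ge2$. Part (i) follows.

{\bf Step 2: second derivatives.} Now write $G=\sum_ke_kx_k$ with $x_k=\sqrt{V/\nu}\,g_k$. Let $\chi_J$ be the gradient and $-Q_J$ the Hessian at zero of $\vartheta\mapsto\log f_J(y+\sum_k\vartheta_kx_k)$. By Pr\'ekopa's theorem, $Q_J$ is positive semidefinite. Put $M_{Jk}=\chi_{Jk}^2+(Q_J)_{kk}$. Then
\begin{equation}\label{eq:second}
|\partial_{x_k}f_J|\le f_JM_{Jk}^{1/2},\qquad
|\partial_{x_k}\partial_{x_l}f_J|=f_J\,|\chi_{Jk}\chi_{Jl}-(Q_J)_{kl}|\le f_J(M_{Jk}M_{Jl})^{1/2}.
\end{equation}
The vector $\chi_J$ is the mean of $(e_k)$ under the law with density $w_J(y+G)/f_J$ relative to $\gamma$. Jensen's inequality and $w_J\le1$ give $\exp(|\chi_J|^2)\le\exp(|\chi_J|^2/2)/f_J$. Hence
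\begin{equation}\label{eq:entropy}
\sum_{J\in\mathcal J_q}f_J|\chi_J|^2\le2\sum_{J\in\mathcal J_q}f_J\log\frac1{f_J}\le2bD\log\frac{(p+1)^q}{bD}\le CqL\,b\bar D ,
\end{equation}
where we used $D\log(1/D)\le3\bar D\log n$.

Define $f(t)=bD(y,V\Sigma/t^2)=\E(\pi_0-\pi_0^2)(y+G/t)$. Differentiating the density $t^\nu\varphi(t\,\cdot)$ shows that $|f''|\le Cn$ on $[1/2,1]$, and that for every $q$
\begin{equation}\label{eq:radial}
f'(1)=-\sum_k\partial_{x_k}^2(bD)=\sum_{J\in\mathcal J_q}f_J\big(\operatorname{tr}Q_J-|\chi_J|^2\big).
\end{equation}

{\bf Step 3: the bound $f'(1)\le C\Lambda b\bar D$.} Apply \eqref{eq:entropy} and \eqref{eq:radial} with $q=1$ and with $V/t^2$ in place of $V$. Since $\operatorname{tr}Q_J\ge0$, this gives
\[
tf'(t)\ge-CL\{f(t)+bn^{-3}\}.
\]
Integrating, we find $0\le f\le Cb\bar D$ on $\mathcal T=[1-1/(3000L),1]$, where $\bar D$ is evaluated at $t=1$.

For independent standard exponential variables $E_0,\dots,E_p$, conditioning on $E_0$ gives the classical formula
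\[
\pi_0(x)=\P\{x_j\le b\log(E_j/E_0)\text{ for all }1\le j\le p\}.
\]
The same formula holds for $\pi_0^2$, with the coordinatewise minimum of two independent threshold vectors. Therefore $f(t)=\E\{\gamma(tK_1)-\gamma(tK_2)\}$, where each random set $K_i$ is empty or an intersection of at most $p$ half-spaces. The uniform distance on $\mathcal T$ to the polynomials of degree at most $r$ is a seminorm, so a bound on it is preserved by averaging. Lemma \ref{lem:poly} with $R=10L$ and $r=\lceil15\log n\rceil$ thus gives a polynomial $P$ of degree at most $r$ with $|f-P|\le8n^{-10}$ on $\mathcal T$.

It follows that $|P|\le Cb\bar D$ on $\mathcal T$, and Markov's polynomial inequality gives $|P'|\le C\Lambda b\bar D$ there. Using $|f''|\le Cn$,
\[
f'(1)\le n^5\{f(1)-f(1-n^{-5})\}+Cn^{-4}\le\sup_{\mathcal T}|P'|+Cn^{-4}\le C\Lambda b\bar D .
\]

{\bf Step 4: conclusion.} By \eqref{eq:entropy}, \eqref{eq:radial} and Step 3,
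\[
\sum_k\sum_{J\in\mathcal J_q}f_JM_{Jk}=f'(1)+2\sum_{J\in\mathcal J_q}f_J|\chi_J|^2\le Cq\Lambda b\bar D .
\]
So the numbers
\[
\beta_k^2=\frac{\nu}{Vb\bar D}\sum_{q\ge1}4^{-q}\sum_{J\in\mathcal J_q}f_JM_{Jk}
\]
have average at most $C\Lambda/V$. By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\sum_{J\in\mathcal J_q}|\partial_{g_k}f_J|\le2^q\beta_kb\bar D,\qquad
\sum_{J\in\mathcal J_q}|\partial_{g_k}\partial_{g_l}f_J|\le4^q\beta_k\beta_lb\bar D .
\]
Part (ii) follows from \eqref{eq:expand} and \eqref{eq:const}.
\end{proof}

We use Lemma \ref{lem:deriv} through the following Taylor formula. Let $\Xi$ and $\Xi'$ be covariance matrices, and suppose that
\[
\cD=\partial_{y'-y}+\tfrac12\langle\Xi'-\Xi,\nabla^2\rangle
\]
has norm $O(1)$. Let $\cP$ be the identity, or $\partial_z$ with $\|z\|\le1$. By Gaussian integration by parts, the $i$th derivative of $\cP u$ along the segment from $(y,\Xi)$ to $(y',\Xi')$ is $\cD^i\cP u$. With $i_0=\lfloor\frac15\log n\rfloor$, we obtain
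\begin{equation}\label{eq:taylor}
\cP u(y',\Xi')=\sum_{i<i_0}\frac{\cD^i\cP u(y,\Xi)}{i!}+O(n^{-10}).
\end{equation}
Indeed, $2i_0+1\le b/16$, and Lemma \ref{lem:deriv}(i) bounds the remainder by $C^{i_0}/i_0!$. The remainder is $O(n^{-7}\bar D)$ and is absorbed in the other error terms below.

From now on, a superscript $kl$ denotes a quantity computed from $I^{kl}$.

\begin{lemma}\label{lem:delete}
Let $r_{ik}=1\{i\ne k\}(h_{ik}-U-g_i)-2g_k$ and
\[
\cQ_k=\partial_{g_k}\partial_{g_k}+\avg_i\partial_{g_i}\partial_{2r_{ik}-g_i}.
\]
Then $\|\cQ_k\|\le C$ and $\sum_k\cQ_k=0$. With errors measured in $\|\cdot\|$,
\[
S^{kl}-S=-\frac n\nu(g_k+g_l)+O(n^{-1}),\qquad
\langle\Sigma^{kl}-\Sigma,\nabla^2\rangle=-\frac1\nu(\cQ_k+\cQ_l)+O(n^{-2}).
\]
\end{lemma}

\begin{proof}
The first two claims follow from $\|r_{ik}\|\le6$ and $\sum_kr_{ik}=0$. Counting the deleted pairs gives
\[
\binom{\nu-2}2(U^{kl}-U)=-(\nu-1)(g_k+g_l)+h_{kl}-U ,
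\]
which proves the expansion of $S^{kl}$. For $i\ne k,l$,
\[
g_i^{kl}-g_i=\frac{2(g_i+U)-h_{ik}-h_{il}}{\nu-3}+U-U^{kl}=-\frac{r_{ik}+r_{il}}\nu+O(n^{-2}).
\]
Also,
\[
\frac1{\nu-2}\sum_{i\ne k,l}g_ig_i^\top=\Sigma+\frac{2\Sigma-g_kg_k^\top-g_lg_l^\top}{\nu-2}.
\]
Substituting the last two displays in the definition of $\Sigma^{kl}$ gives the remaining claim.
\end{proof}

At a point $(y,V\Sigma)$ with $0<V\le n$, put $\omega_k=\beta_k+\avg_i\beta_i+n^{-1/2}$, so that $\avg_k\omega_k^2\le C\Lambda/V$. Each term of $\cQ_k$ contains a derivative along some $g_i$ and one further derivative. Hence Lemma \ref{lem:deriv}(ii) gives, even when $\cP$ has a term of order zero,
\begin{equation}\label{eq:Q}
|\cQ_k\cP u|\le C\omega_k\|\cP\|\bar D,\qquad
|\cQ_k\cQ_l\cP u|+|\partial_{g_k}\cQ_l\cP u|\le C\omega_k\omega_l\|\cP\|\bar D .
\end{equation}
Here $k=l$ is allowed.

Fix $\alpha\in[3\eps,1-3\eps]$, and define the critical value $c_I$ by $\Psi(c_I;0,n\Sigma_I)=\alpha$.

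\begin{lemma}\label{lem:crit}
The value $c=c_I$ satisfies $|c|\le C\sqrt{nL}$. Moreover, $c^{kl}=c+\tau_k+\tau_l+\rho_{kl}$, where
\[
\sum_k\tau_k=0,\qquad|\tau_k|+|\rho_{kl}|\le C,\qquad\avg_k\tau_k^2+\avg_{kl}|\rho_{kl}|\le C\Lambda/n .
\]
\end{lemma}

\begin{proof}
Let $G\sim N(0,n\Sigma)$. By \eqref{eq:tail}, both $\P(\max_jG_j>c-\kappa)$ and $\P(\max_jG_j\le c+\kappa)$ are at least $\eps$. Gaussian tail bounds give $|c|\le\kappa+\sqrt{2n\log(p/\eps)}\le C\sqrt{nL}$. In particular, all critical values below lie well inside $(-n,n)$.

Evaluate $u$, $\bar D$ and $\omega_k$ at $(-c\one,n\Sigma)$. Write $\Psi=\Psi(\cdot\,;0,n\Sigma)$, $\Psi^{kl}=\Psi(\cdot\,;0,n\Sigma^{kl})$ and $\omega=\omega_k+\omega_l$. Define
\[
\tau_k=-\frac{(1-\eps)n}{2\nu}\,\frac{\cQ_ku}{\dot\Psi(c)} .
\]
Then $\sum_k\tau_k=0$ and $|\tau_k|\le C\min\{1,\omega_k\}$. Apply \eqref{eq:taylor} with $\cD=-\frac n{2\nu}(\cQ_k+\cQ_l)+O(1/n)$, an operator with only second-order terms. By Lemma \ref{lem:deriv}(i) and \eqref{eq:Q},
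\begin{align*}
|\Psi^{kl}(c)-\alpha|+|\dot\Psi^{kl}(c)-\dot\Psi(c)|&\le C\min\{b^{-1},\omega\}\bar D,\\
\Psi^{kl}(c)-\alpha&=(\tau_k+\tau_l)\dot\Psi(c)+O(\omega^2\bar D).
\end{align*}
The first line gives $\dot\Psi^{kl}(c)\ge\bar D/4$, and then \eqref{eq:invert} gives $|c^{kl}-c|\le C\min\{1,\omega\}$. By the mean value theorem, the first line, and the Lipschitz property of $\log\dot\Psi^{kl}$,
\[
\Psi^{kl}(c)-\alpha=\Psi^{kl}(c)-\Psi^{kl}(c^{kl})=(c^{kl}-c)\dot\Psi(c)+O(\omega^2\bar D).
\]
Comparing with the second line yields $|\rho_{kl}|\le C\omega^2$. Also $|\rho_{kl}|\le C$, because $c^{kl}-c$, $\tau_k$ and $\tau_l$ are bounded.
\end{proof}

For $|I|=n_t$, define the comparison function $\cB_I(d)=\Psi(c_I+d;s_tS_I,V_t\Sigma_I)$.

\begin{lemma}\label{lem:step}
Let $\eta_t=C\min\{1,\Lambda/V_t\}$ for a sufficiently large absolute constant $C$. If $t<t_*$, $|I|=n_{t+1}$ and $|d|\le\sqrt{nL}$, then
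\[
\cB_I(d+\eta_t)\le\avg_{kl}\Theta_{I,kl}\big(\cB_{I^{kl}}(d)\big)\le\cB_I(d-\eta_t).
\]
\end{lemma}

\begin{proof}
Write $s,V,a$ for $s_t,V_t,a_t$, and put $\theta=sn/\nu\le2$ and $\cL=\avg_k\partial_{g_k}^2$. Evaluate $u$, $\bar D$ and $\omega_k$ at $(y,V\Sigma)$, where $y=sS-(c+d)\one$. Let $u^{kl}$ and $\nabla u^{kl}$ denote values at $(sS^{kl}-(c^{kl}+d)\one,V\Sigma^{kl})$. Put $\mathcal E=\min\{1,\Lambda/V\}\bar D$, and note that $\mathcal E\ge\bar D/n$.

{\bf Step 1: the average over pairs.} By Lemmas \ref{lem:delete} and \ref{lem:crit}, formula \eqref{eq:taylor} for $u^{kl}$ and $\nabla u^{kl}$ uses the operator
\[
\cD=-\theta\partial_{g_k}-\theta\partial_{g_l}+\cA_k+\cA_l+\cR_{kl},\qquad
\cA_k=-\tau_k\partial_\one-\frac V{2\nu}\cQ_k ,
\]
where $\|\cR_{kl}\|\le C(|\rho_{kl}|+1/n)$. All five summands have bounded norm, and $\sum_k\cA_k=0$.

For $i\ge1$, expand $\cD^iu$ and $\partial_{h_{kl}}\cD^iu$ into $5^i$ products. By Lemma \ref{lem:deriv}(i), every product is at most $C^i\bar D$ in absolute value, and a product that contains $\cR_{kl}$ is at most $C^i\|\cR_{kl}\|\bar D$. Any other product with $i\ge2$ is at most
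\[
C^i(\omega_k+\omega_l+|\tau_k|+|\tau_l|)^2\bar D ,
\]
by Lemma \ref{lem:deriv} and \eqref{eq:Q} applied to two of its factors. The only exceptions are the products in $\theta^2(\partial_{g_k}+\partial_{g_l})^2u$, which lack the further derivative that Lemma \ref{lem:deriv}(ii) requires. After division by $i!$, summation and averaging, the two classes of products just bounded contribute $O(\mathcal E)$. For the same reason, $\avg_k\partial_{g_k}\cA_ku=O(\mathcal E)$.

The remaining terms can be computed. For operators $\mathcal X_k$ with $\sum_k\mathcal X_k=0$, the definition of $g_k$ gives
\[
\avg_{kl}(\mathcal X_k+\mathcal X_l)=0,\qquad
\avg_{kl}\partial_{h_{kl}}(\mathcal X_k+\mathcal X_l)=2\avg_k\partial_{g_k}\mathcal X_k .
\]
Also $\avg_{kl}(\partial_{g_k}+\partial_{g_l})^2=2\{1-1/(\nu-1)\}\cL$. Taking $\mathcal X_k=-\theta\partial_{g_k}+\cA_k$, we get
\[
\avg_{kl}u^{kl}=u+\theta^2\cL u+O(\mathcal E),\qquad
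\avg_{kl}h_{kl}^\top\nabla u^{kl}=\partial_Uu-2\theta\cL u+O(\mathcal E).
\]
Since $\eps H$ has constant slope $-n^{-3}/2$ on $(-n,n)$, we have $\avg_{kl}\eps H(c^{kl}+d)=\eps H(c+d)+O(\mathcal E)$. By definition, $\lambda_{I^{kl}}(\cB_{I^{kl}}(d))=(1-\eps)\nabla u^{kl}$. The middle term in the lemma therefore equals
\begin{equation}\label{eq:middle}
(1-\eps)\{u+a\partial_Uu+(\theta^2-2a\theta)\cL u\}+\eps H(c+d)+O(\mathcal E).
\end{equation}

{\bf Step 2: the next comparison function.} We have
\[
\cB_I(d)=(1-\eps)u(y+aU,V_{t+1}\Sigma)+\eps H(c+d).
\]
Apply \eqref{eq:taylor} with $\cD=\partial_{aU}+\frac12(V_{t+1}-V)\cL$, where
\[
V_{t+1}-V=\frac{(ns)^2}{\nu-2}-\frac{(ns+2a)^2}\nu=2(\theta^2-2a\theta)+O(1/n).
\]
The terms with $i\le1$ reproduce \eqref{eq:middle}. For $i\ge2$, the products that contain $\cL$ are at most $C^i\mathcal E$ by Lemma \ref{lem:deriv}. It remains to bound $\partial_{aU}^iu$.

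Write $aU=z'+z''$, where $z'$ keeps the coordinates with $|y_j|\le10\sqrt{nL}$. For these coordinates,
\[
s|U_j|=2|y_j+c+d|/n\le C\sqrt{L/n}.
\]
By \eqref{eq:sched} and $s_{t+1}=s+2a/n$, we have $a\le8(s\log n+1/n)$ for large $n$. Hence $\|z'\|^2\le C\min\{1,\Lambda/n\}$, and $|\partial_{z'}^iu|\le C^i\mathcal E$ for $i\ge2$.

For the other coordinates, use $\pi_0\pi_j\le e^{-|x_j|/b}$ and $V\Sigma_{jj}\le n$ to obtain
\[
\partial_ju\le e^{-5\sqrt{nL}/b}+2e^{-12L}\le3N^{-12}.
\]
By Lemma \ref{lem:deriv}(i), the products that contain $\partial_{z''}$ are at most $C^iN^{-11}\le C^i\mathcal E$. Thus $\cB_I(d)$ also has the form \eqref{eq:middle}.

{\bf Step 3: conversion to a shift.} With the operator $\cD$ of Step 2 and $\cP=\partial_\one$, formula \eqref{eq:taylor} and Lemma \ref{lem:deriv}(i) give $D(y+aU,V_{t+1}\Sigma)=D+O(\bar D/b)$. So $-\cB_I'(d)\ge\bar D/4$. By Steps 1 and 2, the middle term differs from $\cB_I(d)$ by at most $C\min\{1,\Lambda/V\}\,|\cB_I'(d)|$. Now apply \eqref{eq:invert}.
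\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We apply Theorem \ref{thm:U}, which is proved in Section \ref{sec:proof3}. Part (a) follows from $\E h_{12}=-2(\mu_{m,j})_j$.

For (b), take $I=\{1,\dots,n\}$. Including the diagonal changes a row average or the overall average of $(h_{kl})$ by at most $2/n$. Hence $|S^\vee+\sqrt nT|\le1$ and $\|g_k+\wh\zeta_k\|\le4/n$. By Gaussian concentration, $\sum_ke_k^2\le9n$ with probability at least $1-e^{-2n}\ge1-n^{-2}$. On that event $\sum_k|e_k|\le3n$, so
\[
\Big|\max_j\sum_ke_kg_{kj}+\sqrt nT^*\Big|\le12 .
\]
Choose $C_0$ so that $\sqrt n\,\delta_n\ge\Delta+13$. Then
\[
\wh q(S^\vee-\Delta)\le\wh F(T+\delta_n)+n^{-2},\qquad\wh q(S^\vee+\Delta)\ge\wh F(T-\delta_n)-n^{-2},
\]
and \eqref{eq:main} follows.\qed

\subsection{Proof of Theorem \ref{thm:boot}}

(a) If $\alpha<11\eps$, then $\wh p_m^{\,+}>\alpha$ always. Otherwise Theorem \ref{thm:main} gives
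\[
\P(\wh p_m^{\,+}\le\alpha)\le\P(\wt p_m\le\alpha-4\eps)+4\eps\le\alpha .
\]
This also holds for any fixed nonempty subset of the competitors, with the same $\delta_n$.

For screening, let $x=4\sqrt{L/n}$ and $J=\{j:\mu_{m,j}\le x\}$. Each $\wh\mu_j$ has bias at most $1/n$, and it changes by at most $2/n$ when one observation changes. By the bounded difference inequality, $\max_j|\wh\mu_j-\mu_{m,j}|\le x$ outside an event of probability at most $2pN^{-9/2}\le\eps$. Outside that event, $J\subset\wh J$ and $\wh\mu_j>0$ for $j\notin J$.

Suppose in addition that $\wh p_m^{\,\rm sc}\le\alpha<1/2$. A bootstrap distribution function is at least $1/2$ at positive arguments, so $\min_{j\in\wh J}\wh\mu_j<0$. This minimum is therefore attained in $J$. Passing from $\wh J$ to $J$ leaves the statistic unchanged and can only decrease $\wh F$. So the value of $\wh p_m^{\,+}$ computed from $J$ is at most $\alpha-\eps$. We may assume $\alpha\ge12\eps$, and then this has probability at most $\alpha-\eps$. Adding the exceptional event proves the claim.

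(b) Apply Nazarov's inequality conditionally on the data. Together with \eqref{eq:main}, it gives
\[
|\wt p_m-\wh p_m|\le\delta_n(\sqrt{2\log p}+2)/\sigma+7\eps
\]
whenever $\wh\sigma\ge\sigma$ and $2\eps<W<1-2\eps$. Both claims now follow from Theorem \ref{thm:main}(a).\qed

\subsection{Proof of Theorem \ref{thm:lower}}

The example uses independent skewed coordinates, as do the lower bounds for sums in Chernozhukov et al.\ (2026). Let $\ell=\lceil\log p/0.39\rceil$. Let all the variables $1-A_k$ and $1-B_{j,k}$ be independent Bernoulli with mean $\ell/n$, and let $N_0$ and $N_j$ be their sums over $k$. Then $\xi_j^{(k,l)}=(B_{j,l}-A_k)/2$, so $\mu_{m,j}=0$ and
\[
-2\sqrt nT=\max_{j\ge1}N_j-N_0,\qquad-2\sqrt nT^*=\max_{j\ge1}G_j-G_0 .
\]
Given the data, each $G_j$, $0\le j\le p$, is centered normal with variance at most $N_j$. In particular, $N_0=\ell+o_P(\ell)$ and $G_0=o_P(\ell)$.

Since $\ell\to\infty$ and $\ell=o(n)$, Stirling's formula gives
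\[
\log\P(N_j=2\ell)=-(2\log2-1)\ell+o(\ell).
\]
Here $2\log2-1<0.387$, while $\log p=0.39\ell+O(1)$. By independence, $\max_{j\ge1}N_j\ge2\ell$ with probability tending to one. As $2\log M/25=0.0312\ell+O(1)$, it follows that
\[
-2\sqrt n\Big(T+\frac{\log M}{25\sqrt n}\Big)\ge0.965\ell
\]
with probability tending to one.

On the other hand, $\E e^{3G_j/4}\le\E e^{9N_j/32}\le\exp\{\ell(e^{9/32}-1)\}\le e^{0.325\ell}$. Hence
\[
\P\big(\max_{j\ge1}G_j>0.96\ell\big)\le\exp\{(0.39+0.325-0.72)\ell\}\to0 .
\]
Thus $\P^*(-2\sqrt nT^*>0.965\ell)\to0$ in probability, which proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:U}}\label{sec:proof3}

{\bf Step 1: the recursion is monotone.} Let $|I|=n_{t+1}$, and parametrize $w\in(0,1)$ as $w=\Psi(c;s_tS^{kl},V_t\Sigma^{kl})$. Then
\[
\Theta_{I,kl}(w)=(1-\eps)(u+a_t\partial_{h_{kl}}u)(s_tS^{kl}-c\one,V_t\Sigma^{kl})+\eps H(c).
\]
The first term has derivative $-(1-\eps)(D+a_t\partial_{h_{kl}}D)$ in $c$. This is negative by \eqref{eq:lip}, because $a_t\le7<b$. Also $|\partial_{h_{kl}}u|\le D\to0$ as $|c|\to\infty$. So $\Theta_{I,kl}$ is an increasing bijection of $(0,1)$. This property is preserved by composition and averaging, so every $\phi_I$ has it. Hence $\wt p$ is well defined, and $\{\wt p\le\alpha\}=\{W\le\phi(\alpha)\}$.

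{\bf Step 2: proof of (a).} The vector $\lambda_{I^{kl}}(\phi_{I^{kl}}(\alpha))$ is bounded, has positive entries, and is independent of $(Z_k,Z_l)$. Its mean $\bar\lambda_t$ depends on $I^{kl}$ only through $t$. Therefore
\[
\E\phi_I(\alpha)=\avg_{kl}\E\phi_{I^{kl}}(\alpha)+a_t\bar\lambda_t^\top\E h_{12}.
\]
Summing over $t$ proves (a) with $w=\sum_ta_t\bar\lambda_t$. So far we have used only $n\ge4$.

{\bf Step 3: comparison.} We turn to (b). If $n$ is below a given absolute constant, choose $C$ so that $\Delta\ge7n$. The claim then holds trivially, since $|S^\vee|\le n/2$ and $\|\sum_ke_kg_k\|\le6n$ with probability at least $1-n^{-2}$. So we may assume that $n$ is large.

Fix $\alpha\in[3\eps,1-3\eps]$ and let $d_t=\sum_{i<t}\eta_i$. By \eqref{eq:sched} and $L\le\sqrt n$,
\[
d_t\le d_*:=d_{t_*}\le C\Lambda\log n=CL\log^3n\le\sqrt{nL}.
\]
We claim that $\cB_I(d_t)\le\phi_I(\alpha)\le\cB_I(-d_t)$ whenever $|I|=n_t$. For $t=0$, all three terms equal $\alpha$. If the claim holds for $t$ and $|I|=n_{t+1}$, then Step 1 and Lemma \ref{lem:step} give
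\[
\phi_I(\alpha)\ge\avg_{kl}\Theta_{I,kl}\big(\cB_{I^{kl}}(d_t)\big)\ge\cB_I(d_{t+1}).
\]
The upper bound follows in the same way with $-d_t$. Let $S$ and $c(\alpha)$ be the statistic and the critical value of the full sample. At $t=t_*$ the claim reads
\begin{equation}\label{eq:final}
\Psi(c(\alpha)+d_*;S,0)\le\phi(\alpha)\le\Psi(c(\alpha)-d_*;S,0).
\end{equation}

{\bf Step 4: inversion.} Since $\kappa\le CL\log n$ and $\wh q$ is nonincreasing, it suffices to prove (b) with $\Delta=d_*+3\kappa$.

Take $\alpha=\wh q(S^\vee-\Delta)+3\eps$. If $\alpha>1-3\eps$, the upper bound is trivial. Otherwise \eqref{eq:tail} gives $c(\alpha)\le S^\vee-d_*-2\kappa$. By \eqref{eq:final} and \eqref{eq:tail},
\[
\phi(\alpha)\ge\Psi(S^\vee-2\kappa;S,0)\ge1-2\eps>W ,
\]
so $\wt p\le\alpha$.

Now take $\alpha=\wh q(S^\vee+\Delta)-3\eps$. If $\alpha<3\eps$, the lower bound is trivial. Otherwise \eqref{eq:tail} gives $c(\alpha)\ge S^\vee+d_*+2\kappa$, and
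\[
\phi(\alpha)\le\Psi(S^\vee+2\kappa;S,0)\le2\eps<W ,
\]
so $\wt p>\alpha$. This proves (b).\qed

\end{document}
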